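\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Cor}{\operatorname{Cor}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}

\title{A short proof of exact reconstruction of sparse network dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ergodic Basis Pursuit of Pereira, Roque dos Santos and van Strien recovers a sparse network from one chaotic trajectory. Their main theorem asks for a trajectory whose length is quadratic in the sparsity and logarithmic in the network size. We give a short proof that quotes no concentration inequality, no estimate for orthogonal polynomials and no theorem of compressive sensing. The main step expands a product along the orbit and applies the mixing hypothesis once to each term. The proof closes a logarithmic gap in the original argument and needs no regularity of the reference densities. The original statement requires two corrections, to the dependence of its constant and to the normalization of its matrix, and we show by examples that both are necessary.
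\end{abstract}

\tableofcontents

\section{Introduction}

In many physical and biological networks the states of the nodes can be recorded but the links cannot. If the network is large and the record is short, finding the links is an underdetermined linear problem, and sparsity is what makes it solvable. Guarantees for $\ell_1$ minimization from chaotic or dependent data were obtained in \cite{TW17,HSTW18}. For networks, Pereira, Roque dos Santos and van Strien \cite{PRS23} introduced the \emph{Ergodic Basis Pursuit} (EBP). Their main result, Theorem~6 of that paper, says that a trajectory of length of order $s^2\ln N$ determines an $s$-sparse network of $N$ nodes.

Their proof rests on the Bernstein inequality of Hang and Steinwart \cite{HS17}, the Korous and Markov inequalities for polynomials, and the recovery theorem of Cand\`es \cite{Can08}. The first of these gives a sufficient condition on $n/(\ln n)^2$, where $n$ is the length of the trajectory. The passage in \cite{PRS23} to the same condition on $n$ does not follow. The gap can be filled with known Hoeffding-type inequalities. These are proved either through transfer operators, a martingale decomposition and Azuma's inequality \cite{AFLV11}, or through the moment inequalities of \cite{DD03}, as in \cite{DP05,MD06}.

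Here we keep the plan of \cite{PRS23}, which is to view the entries of a Gram matrix as Birkhoff averages, and carry it out without these tools. Concentration comes from one algebraic identity for the product $\prod_t(1+\beta\,\psi\circ F^t)$. The resulting inequality is of the known type just mentioned, and our contribution is its direct proof. Using such products in place of exponentials is an old idea, from lacunary series \cite{SZ47} and from multiplicative systems and martingales \cite{Azu67,McL74}; see \cite{SSV26} for recent work with product moments. Reducing to pairs of times is also the idea behind \cite{DD03}. The deterministic step is the coherence argument of Donoho, Elad and Temlyakov \cite{DET06}, see also \cite{FR13}, and we include it in full.

\section{Network dynamics and assumptions}

An interval $M=[a,b]$ and a degree $r\ge2$ are fixed throughout. The equations
\begin{equation}\label{eq:net}
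x_i(t+1)=f_i(x_i(t))+\alpha\sum_{j=1}^N A_{ij}h_{ij}(x_i(t),x_j(t)),\qquad 1\le i\le N,
\end{equation}
define a measurable map $F\colon M^N\to M^N$. Let $\mu$ be an invariant probability measure, and write
\[
\Cor_t(\psi,g)=\int\psi\cdot(g\circ F^t)\,d\mu-\int\psi\,d\mu\int g\,d\mu .
\]
The setting of \cite{PRS23} has four parts.

\medskip\noindent
\emph{(i) Network library.} The library $\cL=\{\phi_1,\dots,\phi_m\}$ consists of the monomials of degree at most $r$ that involve at most two coordinates, so $m=\binom N2\binom r2+Nr+1$. Each monomial is listed after its proper divisors, as is the case for the order in \cite{PRS23}.

\medskip\noindent
\emph{(ii) Sparse network.} Each coordinate of $F$ is a combination of at most $s\ge1$ elements of $\cL$. We put
\[
\omega=\omega_r(s)=\big(\lfloor r/2\rfloor\lceil r/2\rceil+r+1\big)s\ \ge 4 .
\]

\noindent
\emph{(iii) Exponential mixing.} There is $\gamma>0$ such that each pair $\psi\in C^1(M^N)$, $g\in L^1(\mu)$ admits a constant $K(\psi,g)$ with $|\Cor_t(\psi,g)|\le K(\psi,g)e^{-\gamma t}$ for all $t\ge0$.

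\medskip\noindent
\emph{(iv) Near product structure.} Let $\nu=\nu_1\times\dots\times\nu_N$ be a probability measure on $M^N$ whose marginals have densities $\rho_i\ge\rho_0>0$. The Gram--Schmidt process in $L^2(\nu)$ turns $\cL$ into an orthonormal library $\cL_\nu=\{\varphi_1,\dots,\varphi_m\}$. With $\cK=\{\varphi_k\varphi_l:1\le k\le l\le m\}$, we assume
\[
d_{\cK}(\nu,\mu):=\max_{\psi\in\cK}\Big|\int\psi\,d\nu-\int\psi\,d\mu\Big|<\zeta .
\]
In \cite{PRS23} the densities are also Lipschitz. We do not need this.

\section{The reconstruction problem}

Given a trajectory $x(t)=F^t(x(0))$, let $\Phi=\Phi_\nu(X)$ be the $n\times m$ matrix with entries
\[
\Phi_{tl}=n^{-1/2}\varphi_l(x(t)),\qquad 0\le t<n,\quad 1\le l\le m .
\]
If $c$ lists the coefficients of the $i$-th coordinate of $F$ in $\cL_\nu$, then $\Phi c$ is the observed vector $\bar x=n^{-1/2}(x_i(1),\dots,x_i(n))$. One tries to recover $c$ by solving
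\[
\mathrm{(EBP)}\qquad \min_{u\in\mathbb R^m}\|u\|_1\quad\text{subject to}\quad\Phi u=\bar x .
\]
A vector is $k$-sparse if it has at most $k$ nonzero entries. The restricted isometry property (RIP) is measured by $\delta_k(\Phi)$, the least $\delta$ such that $\big|\|\Phi u\|_2^2-\|u\|_2^2\big|\le\delta\|u\|_2^2$ for all $k$-sparse $u$. We write $\widehat\Phi$ for $\Phi$ with its columns scaled to unit length.

\section{Main results: informal statements}

\subsection{Exact reconstruction}
The argument has three steps.
\begin{itemize}
\item[] \textbf{Proposition \ref{prop:conc} (Birkhoff averages concentrate).} An average of length $n$ deviates from its mean by $\eta$ with probability exponentially small in $n\eta^2$.
\item[] \textbf{Lemma \ref{lem:lib} (The adapted library is sparse and bounded).} In $\cL_\nu$ the coefficient vectors of $F$ are $\omega$-sparse, and the functions of $\cK$ are bounded in $C^1$ uniformly in $N$.
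\item[] \textbf{Theorem \ref{thm:main} (RIP and uniqueness).} For small $\zeta$ and $n$ of order $\omega^2\ln(Nr)$, the library matrix satisfies RIP with high probability, and EBP recovers every $\omega$-sparse vector.
\end{itemize}

\subsection{Comparison with the original statement}
Theorem~\ref{thm:main} has the same range of $\zeta$, the same formula for $n$ and the same probability as \cite[Theorem~6]{PRS23}. It differs from the printed statement in two respects.

First, the constant $K_1$ in that formula is written there as a function of the densities alone. It must also depend on the mixing constants (Appendix~\ref{app:slow}). We regard $r$ and $M$ as fixed; they affect the constant in both proofs (Remark~\ref{rem:const}).

Second, the bound $\delta_{2\omega}\le\sqrt2-1$ is stated there for $\Phi$, but the argument concerns $\widehat\Phi$. For $\Phi$ it is false near the upper end of the range of $\zeta$ (Appendix~\ref{app:norm}). We prove it for $\widehat\Phi$ on the whole range, and for $\Phi$ on a slightly shorter one. Exact recovery is proved for $\Phi$ itself on the whole range.

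\section{Mathematical analysis and preliminaries}

\subsection{The mixing constant}
We use the norm $\|\psi\|_{C^1}=\|\psi\|_\infty+\sum_i\|\partial_i\psi\|_\infty$, which is submultiplicative. By (iii), the continuous bilinear forms $e^{\gamma t}\Cor_t$ on $C^1\times L^1(\mu)$ are pointwise bounded. The uniform boundedness principle, applied in each variable in turn, gives $C\ge1$ with
\begin{equation}\label{eq:mix}
|\Cor_t(\psi,g)|\le Ce^{-\gamma t}\|\psi\|_{C^1}\|g\|_{L^1(\mu)},\qquad t\ge0 .
\end{equation}
This standard reformulation also appears in \cite{HS17}.

\subsection{Birkhoff averages concentrate}
Write $\psi_t=\psi\circ F^t$ and $S_n\psi=\psi_0+\dots+\psi_{n-1}$.

\begin{propo}\label{prop:conc}
Let $(\theta_t)_{t\ge0}$ be positive and summable, and put $V=\theta_0\sum_{t\ge0}\theta_t$. Suppose that $|\psi|\le\theta_0$ almost everywhere, that $\int\psi\,d\mu=0$, and that
\[
\Big|\int\psi\cdot(g\circ F^t)\,d\mu\Big|\le\theta_t\|g\|_{L^1(\mu)}\qquad\text{for all }t\ge1,\ g\in L^1(\mu).
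\]
Then $\mu(|S_n\psi|\ge n\eta)\le2e^{-n\eta^2/(4V)}$ for all $n\ge1$ and $\eta>0$.
\end{propo}

\begin{proof}
We may assume $\eta\le\theta_0$, since otherwise the event is null. Let $\beta=\eta/(2V)$, so that $|\beta\psi|\le\frac12$. Define
\[
W_n=\prod_{t=0}^{n-1}(1+\beta\psi_t)>0,\qquad Z_n=\int W_n\,d\mu,\qquad W_0=Z_0=1 .
\]
Multiply out $W_n$, and group the terms of degree at least two by their two earliest times $i<j$:
\begin{equation}\label{eq:key}
W_n=1+\beta S_n\psi+\beta^2\sum_{0\le i<j<n}\psi_i\cdot(g_j\circ F^j),\qquad g_j=\psi\cdot(W_{n-1-j}\circ F).
\end{equation}
Since the products are positive, $\|g_j\|_{L^1(\mu)}\le\theta_0Z_{n-1-j}$. By invariance and the hypothesis, the term $(i,j)$ has integral at most $\theta_{j-i}\theta_0Z_{n-1-j}$. The linear term has integral zero. Summing over $i$ and then over $j$ gives
\[
Z_n\le1+q\,(Z_0+\dots+Z_{n-1}),\qquad q=\beta^2\theta_0\sum_{t\ge1}\theta_t=\beta^2(V-\theta_0^2).
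\]
Hence $Z_n\le(1+q)^n\le e^{qn}$ by induction.

For $|y|\le\frac12$ we have $1+y\ge e^{y-y^2}$. So $W_n\ge e^{n(\beta\eta-\beta^2\theta_0^2)}$ wherever $S_n\psi\ge n\eta$, and Markov's inequality yields
\[
\mu(S_n\psi\ge n\eta)\le e^{n(\beta^2V-\beta\eta)}=e^{-n\eta^2/(4V)} .
\]
The same bound holds for $-\psi$.
\end{proof}

\section{The adapted library is sparse and bounded}

The polynomials of degree at most $r$ on $M$ form a finite-dimensional space. So there is $\kappa=\kappa(r,M)$ with $\|P\|_{C^1}\le\kappa\|P\|_{L^2(dx)}$ on this space. Put
\[
H=\kappa^4\rho_0^{-2},\qquad B=\max_l\|\varphi_l\|_\infty .
\]
The first assertion below is Theorem~5 of \cite{PRS23}.

\begin{lemma}\label{lem:lib}
A combination of $s$ elements of $\cL$ is a combination of at most $\omega$ elements of $\cL_\nu$. Moreover, $\|\psi\|_{C^1}\le H$ for all $\psi\in\cK$, and $1\le B^2\le H$.
\end{lemma}

\begin{proof}
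Let $P_{i,0}=1,P_{i,1},\dots$ be the orthonormal polynomials of $\nu_i$, with positive leading coefficients. To the monomial $x_i^px_j^q\in\cL$, where $i\ne j$ and $p,q\ge0$, attach $P_{i,p}(x_i)P_{j,q}(x_j)$. These products are orthonormal by Fubini's theorem. Each is a positive multiple of its monomial plus a combination of proper divisors of that monomial, which come earlier in $\cL$. These two properties characterize the output of the Gram--Schmidt process, so the products form $\cL_\nu$.

Expanding $x_i^p$ and $x_j^q$ separately expresses $x_i^px_j^q$ through at most $(p+1)(q+1)\le\omega/s$ of the products. This proves the first assertion.

Since $\rho_i\ge\rho_0$, we have $\|P_{i,p}\|_{L^2(dx)}\le\rho_0^{-1/2}$, and so $\|P_{i,p}\|_{C^1}\le\kappa\rho_0^{-1/2}$ for $0\le p\le r$. Every $\psi\in\cK$ is a product of four such polynomials. Finally, $\varphi_1=1$ and $\varphi_l^2\in\cK$ give $1\le B^2\le H$.
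\end{proof}

\section{Ergodic Basis Pursuit recovers every sparse vector}

We now state the main theorem. Its constant is
\[
K_1=16B^4\tau,\qquad \tau=1+\frac{1+\ln(CH)}{\gamma}.
\]
Thus $K_1\le16H^2\tau$, a number that depends only on $\rho_0$, $C$ and $\gamma$. It involves none of $N$, $s$, $\zeta$, $\lambda$ and $n$.

\begin{theorem}\label{thm:main}
Assume (iii) and (iv) for the library in (i). Let $\lambda\in(0,1)$, and suppose that
\begin{equation}\label{eq:n}
0<\zeta<\frac{\sqrt2-1}{2\omega+\sqrt2-2},\qquad
n\ge K_1\frac{(2\omega+\sqrt2-2)^2}{\big(\sqrt2-1-\zeta(2\omega+\sqrt2-2)\big)^2}\,\ln\frac{4m(m-1)}{\lambda}.
\end{equation}
Then the following hold for all initial conditions in a set of $\mu$-measure at least $1-\lambda$.
\begin{enumerate}
\item \emph{[RIP]} $\delta_{2\omega}(\widehat\Phi)\le\sqrt2-1$ and $\delta_{2\omega}(\Phi)<0.45$.
\item \emph{[Uniqueness]} Every $\omega$-sparse $c\in\mathbb R^m$ is the unique minimizer of \emph{(EBP)} with $\bar x=\Phi c$.
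\end{enumerate}
If \eqref{eq:n} holds with $2\omega$ in place of $2\omega+\sqrt2-2$, then in addition $\delta_{2\omega}(\Phi)\le\sqrt2-1$.
\end{theorem}

Under (ii), Lemma~\ref{lem:lib} and item 2 show that EBP recovers all the coordinates of $F$ from the same trajectory. The scaling with the network size follows at once.

\begin{coro}
Assume (iii) and (iv), with $Nr>4$ and $2\omega\zeta<\sqrt2-1$. If
\[
n\ge\frac{20K_1\omega^2}{(\sqrt2-1-2\omega\zeta)^2}\ln(Nr),
\]
then $\delta_{2\omega}(\Phi)\le\sqrt2-1$ and item 2 hold with probability at least $1-4/(Nr)$.
\end{coro}

\begin{proof}
Take $\lambda=4/(Nr)$. Since $m\le(Nr/2+1)^2\le(Nr)^2$, the logarithm in \eqref{eq:n} is at most $5\ln(Nr)$.
\end{proof}

The proof of Theorem~\ref{thm:main} has a probabilistic step and a deterministic step.

\subsection{The Gram matrix is close to the identity}

\begin{propo}\label{prop:gram}
Let $\epsilon>\zeta$ and $n\ge K_1(\epsilon-\zeta)^{-2}\ln(4m(m-1)/\lambda)$. Then, with probability at least $1-\lambda$,
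\begin{equation}\label{eq:gram}
\max_{k,l}\big|(\Phi^T\Phi-I)_{kl}\big|\le\epsilon .
\end{equation}
\end{propo}

\begin{proof}
For $\psi=\varphi_k\varphi_l$ we have $(\Phi^T\Phi)_{kl}=\frac1nS_n\psi$ and $I_{kl}=\int\psi\,d\nu$. Put $\tilde\psi=\psi-\int\psi\,d\mu$. By (iv), it suffices to have $|S_n\tilde\psi|<n(\epsilon-\zeta)$ for all $\psi\in\cK$.

We have $|\tilde\psi|\le2B^2$. This bound, \eqref{eq:mix} and Lemma~\ref{lem:lib} show that Proposition~\ref{prop:conc} applies to $\tilde\psi$ with $\theta_t=2B^2\min\{1,CHe^{-\gamma t}\}$. Here
\[
4V\le16B^4\Big(1+\int_0^\infty\min\{1,CHe^{-\gamma t}\}\,dt\Big)=K_1 .
\]
There are $m(m+1)/2$ pairs $k\le l$, so the probability of failure is at most
\[
m(m+1)e^{-n(\epsilon-\zeta)^2/K_1}\le\frac{m+1}{4(m-1)}\,\lambda\le\lambda .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Take $\epsilon=\epsilon_*:=(\sqrt2-1)/(2\omega+\sqrt2-2)$. Then \eqref{eq:n} is exactly the hypothesis of Proposition~\ref{prop:gram}, so we may assume \eqref{eq:gram}. It implies
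\begin{equation}\label{eq:quad}
\big|\|\Phi u\|_2^2-\|u\|_2^2\big|\le\epsilon\|u\|_1^2\qquad\text{for all }u\in\mathbb R^m .
\end{equation}
Since $\omega\ge4$, we have $2\omega\epsilon\le8(\sqrt2-1)/(6+\sqrt2)<0.45$.

\medskip\noindent\emph{Item 1.}
If $u$ is $2\omega$-sparse, then $\|u\|_1^2\le2\omega\|u\|_2^2$. So \eqref{eq:quad} gives $\delta_{2\omega}(\Phi)\le2\omega\epsilon<0.45$. The matrix $\widehat\Phi^T\widehat\Phi$ has unit diagonal, and its other entries are at most $\epsilon/(1-\epsilon)$ in modulus. Hence, for the same $u$,
\[
\big|\|\widehat\Phi u\|_2^2-\|u\|_2^2\big|\le\frac{\epsilon}{1-\epsilon}\big(\|u\|_1^2-\|u\|_2^2\big)\le\frac{(2\omega-1)\epsilon}{1-\epsilon}\|u\|_2^2\le(\sqrt2-1)\|u\|_2^2 .
\]

\noindent\emph{Item 2.}
Let $c$ have support $S$ with $|S|\le\omega$. Let $\|u\|_1\le\|c\|_1$, and put $h=u-c$. Then
\[
\|h_{S^c}\|_1=\|u\|_1-\|u_S\|_1\le\|c\|_1-\|u_S\|_1\le\|h_S\|_1 ,
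\]
so $\|h\|_1\le2\|h_S\|_1\le2\sqrt\omega\,\|h\|_2$. By \eqref{eq:quad},
\begin{equation}\label{eq:stable}
\|\Phi(u-c)\|_2^2\ge(1-4\omega\epsilon)\|u-c\|_2^2\ge\tfrac1{10}\|u-c\|_2^2 .
\end{equation}
Therefore $\Phi u=\Phi c$ forces $u=c$.

\medskip
For the last assertion, run the same proof with the smaller value $\epsilon=(\sqrt2-1)/(2\omega)$. \qed

\begin{remark}[The constant]\label{rem:const}
Let $C_{\cK}$ be a constant with $|\Cor_t(\psi,g)|\le C_{\cK}e^{-\gamma t}\|g\|_{L^1(\mu)}$ for all $\psi\in\cK$, $g\in L^1(\mu)$ and $t\ge0$. The case $t=0$ gives $|\tilde\psi|\le C_{\cK}$ almost everywhere. Taking $\theta_t=C_{\cK}e^{-\gamma t}$ shows that the theorem also holds with $K_1=4C_{\cK}^2/(1-e^{-\gamma})$. So $K_1$ need depend on nothing but the mixing constants of the observables in $\cK$.

Both choices of $K_1$ may grow with $r$, and we claim no uniformity in $r$. The argument of \cite{PRS23} gives none either. Its constant is $8(K^4+\frac23K^2+4)$, where $K\ge1$ stands for a bound on $B$. That bound appears free of $r$ only because Legendre polynomials of supremum norm one are used in place of orthonormal ones. For uniform densities $B\ge\sqrt{2r+1}$.
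\end{remark}

\section{Noisy measurements}

Inequality \eqref{eq:stable} also gives a version of the robustness result \cite[Theorem~7]{PRS23}. Suppose we observe $y(t)=x(t)+z(t)$, where $z(t)\in[-\xi,\xi]^N$ has law $\varrho$. Take $\nu$, $\cL_\nu$, $B$ and $H$ on the larger cube $[a-\xi,b+\xi]^N$. Define $\Phi_\nu(Y)$ and $\bar y$ like $\Phi_\nu(X)$ and $\bar x$, with $y$ in place of $x$.

\begin{coro}
Assume (iii) and $d_{\cK}(\nu,\mu*\varrho)<\zeta$, and let \eqref{eq:n} hold with $\zeta+2H\xi$ in place of $\zeta$. The following holds on a set of initial conditions of measure at least $1-\lambda$, for every realization of the noise. If $\bar x=\Phi_\nu(X)c$ with $c$ being $\omega$-sparse, and $\sigma\ge\xi(1+H\|c\|_1)$, then every minimizer $c^\star$ of $\|u\|_1$ subject to $\|\Phi_\nu(Y)u-\bar y\|_2\le\sigma$ satisfies $\|c^\star-c\|_2\le2\sqrt{10}\,\sigma$.
\end{coro}

\begin{proof}
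The noise changes the value of each function in $\cK\supset\cL_\nu$ by at most $H\xi$. So $d_{\cK}(\nu,\mu)<\zeta+H\xi$, and Proposition~\ref{prop:gram} gives \eqref{eq:gram} for $\Phi_\nu(X)$ with $\epsilon=\epsilon_*-H\xi$. Hence \eqref{eq:gram} with $\epsilon=\epsilon_*$, and therefore \eqref{eq:stable}, hold for $\Phi_\nu(Y)$. Also $\|\Phi_\nu(Y)c-\bar y\|_2\le H\xi\|c\|_1+\xi\le\sigma$, so $c$ is feasible. Thus $\|c^\star\|_1\le\|c\|_1$ and $\|\Phi_\nu(Y)(c^\star-c)\|_2\le2\sigma$. Now apply \eqref{eq:stable}.
\end{proof}

\section{Conclusions}

Exact reconstruction by EBP rests on two elementary facts. The identity \eqref{eq:key} turns decay of correlations into entrywise control of the Gram matrix, with no logarithmic loss. The inequality \eqref{eq:quad} turns that control into restricted isometry, uniqueness and robustness. The dynamics enters only through summable decay of correlations against $L^1$ for the finitely many observables in $\cK$.

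\appendix
\section{Appendix: the two corrections are necessary}

Nothing here is used in the proofs above. Both examples have the form \eqref{eq:net} and satisfy the hypotheses listed in \cite[Theorem~6]{PRS23}. They are piecewise affine rather than polynomial; that theorem, like ours, does not list (ii) among its hypotheses.

Let $T$ be the coordinatewise doubling map of $[0,1)^d$. Let $\Gamma\colon[0,1)^d\to M^N$ be affine on each member of a finite partition into boxes, and suppose $F\circ\Gamma=\Gamma\circ T$. Then $\mu=\Gamma_*\mathrm{Leb}$ is invariant and satisfies (iii) with $\gamma=\ln2$. Indeed,
\[
\int\psi\cdot(g\circ F^t)\,d\mu=\int R_t(y)\,g(\Gamma(y))\,dy,
\]
where $R_t(y)$ is the average of $\psi\circ\Gamma$ over $T^{-t}\{y\}$. This is a Riemann sum of mesh $2^{-t}$ for a function that is Lipschitz on each box. So $R_t=\int\psi\,d\mu+O(2^{-t})$ uniformly in $y$.

\subsection{The constant depends on the mixing}\label{app:slow}

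Let $M=[0,1]$ and let $\nu$ be Lebesgue measure. Let $E\colon[0,1)\to[0,1)$ rearrange the dyadic intervals of length $2^{-L}$ by translations, sorting them by the number of ones among their first $L$ binary digits. Put $f=E\circ T\circ E^{-1}$ and $f(1)=1$. With $\Gamma=E\times\dots\times E$, the uncoupled network $F=f\times\dots\times f$ has $\mu=\nu$ and $\gamma=\ln2$ for every $L$ and $N$.

Doubling changes the number of ones by at most one. Hence
\[
\sup_x|f(x)-x|\le2\cdot2^{-L}\binom{L}{\lfloor L/2\rfloor}\longrightarrow0\qquad(L\to\infty).
\]
Fix any $n$. On the set $|x_1(0)-\frac12|\ge\frac14$, which has measure $\frac12$, the columns given by $1$ and $\sqrt{12}\,(x_1-\frac12)$ become parallel, uniformly, as $L\to\infty$. For large $L$, both $\delta_2(\Phi)$ and $\delta_2(\widehat\Phi)$ therefore exceed $\frac12$ on this set. So for $\lambda<\frac12$, no constant $K_1$ determined by $\nu$, $r$ and $\gamma$ can work.

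\subsection{The full range of $\zeta$ requires normalized columns}\label{app:norm}

Let $M=[-1,1]$, $r=2$ and $N\ge2\omega$, and let $\nu$ be uniform. Let $v$ list the values of the $\varphi_l$ at the point $(1,\dots,1)$. Its entries lie in $[1,3]$, and they equal $3$ for the functions $3x_ix_j$. Let $u$ be a unit vector with equal entries on $2\omega$ of these functions and zeros elsewhere. Since $2-\sqrt2>\frac19$, we can choose $w$ and $\zeta$ with
\[
\frac{\sqrt2-1}{2\omega-\frac19}<9w<\zeta<\epsilon_* .
\]
Let $\mu_0$ be $(1-w)\nu$ plus an atom of mass $w$ at $(1,\dots,1)$. The Gram matrix of $\cL_\nu$ in $L^2(\mu_0)$ is $I+w(vv^T-I)$, and $(u\cdot v)^2=18\omega$. So the strict inequalities
\begin{equation}\label{eq:strict}
d_{\cK}(\nu,\mu)<\zeta,\qquad\int\Big(\sum_lu_l\varphi_l\Big)^2d\mu>\sqrt2
\end{equation}
hold for $\mu=\mu_0$, and hence for all $\mu$ weakly close to $\mu_0$.

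Approximate $\mu_0$ by equal masses at finitely many interior points with distinct first coordinates. Spread each mass over a short segment parallel to the first axis. This gives a measure $\mu=\Gamma_*\mathrm{Leb}$ satisfying \eqref{eq:strict}, where $d=1$ and the first coordinate $\Gamma_1$ is injective. Let $\pi\colon M\to[0,1)$ be a piecewise affine left inverse of $\Gamma_1$ with nonzero slopes, and put $F(x)=\Gamma(T(\pi(x_1)))$. This is a star network with hub $1$, and $F\circ\Gamma=\Gamma\circ T$.

By the ergodic theorem and \eqref{eq:strict}, $\|\Phi u\|_2^2$ converges almost surely to a limit greater than $\sqrt2$. The probability that $\delta_{2\omega}(\Phi)\le\sqrt2-1$ therefore tends to zero as $n\to\infty$.

\end{document}
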